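# A POLYNOMIAL-SIZE QUADRATIC FORMULATION OF PERFECT MATCHING IN WHICH THE MULTIPLIER RULE IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

TABLE OF CONTENTS

1. Introduction
2. Some lemmas on polytopes and linear inequalities
3. Lower bounds involving only first derivatives
4. An exact formulation of an arbitrary polytope
5. Exact formulations by quadratic inequalities
6. Formulations involving second derivatives

List of references

**1. Introduction.** For minimum problems with inequalities as side conditions, Karush [13] proved that the multiplier rule is necessary under a regularity hypothesis, and Kuhn and Tucker [14] proved that it is sufficient under convexity. The polytopes of combinatorial optimization often require exponentially many side conditions. For several of the most important ones this remains so when new variables are admitted, as long as the side conditions are linear [23, 8, 19]. We ask what happens when they need only be smooth.

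Some requirement must be made, since every polytope is the solution set of one smooth inequality. We require that the multiplier rule continue to characterize the minimum, as it does for a linear program.

Let $P$ be a polytope of dimension $d\ge1$. A *formulation* of $P$ consists of inequalities

$$g_\alpha(y)\ge0\qquad(\alpha=1,\dots,m;\ y\in\mathbb R^N),\tag{1}$$

with solution set $Y$, and a map $\varphi$ with $\varphi(Y)=P$, all of class $C'$. *Multipliers* at $y\in Y$ are numbers $\lambda_\alpha\ge0$ with $\lambda_\alpha g_\alpha(y)=0$. The *multiplier rule* holds at $y$ for a function $f$ if there are multipliers with

$$\nabla(f\circ\varphi)(y)=\sum_\alpha\lambda_\alpha\nabla g_\alpha(y).\tag{2}$$

We call the formulation *exact* if, for every linear $f$ and every $y\in Y$, the rule holds if and only if $\varphi(y)$ minimizes $f$ on $P$. The same is then true of every differentiable convex $f$. The side conditions do not depend on $f$.

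A point $y$ is *regular* if some $\eta$ has $\nabla g_\alpha(y)\cdot\eta>0$ for all active $\alpha$. This hypothesis of [13, Theorem 3:3] is now known as the Mangasarian–Fromovitz condition. The point is *normal* if the active gradients are linearly independent. A formulation is regular if every point of $Y$ is.

Our principal result concerns the perfect matching polytope $\mathrm{PM}_n$ of the complete graph on an even number $n$ of nodes.

*One can compute, in time polynomial in $n$, an exact and regular formulation of $\mathrm{PM}_n$ by quadratic inequalities, with $Y$ compact, $\varphi$ affine, and all but one of the $g_\alpha$ concave. If $\varphi$ is affine and all the $g_\alpha$ are concave, quadratic or not, an exact formulation needs $2^{\Omega(n)}$ inequalities.*

One nonconvex side condition thus gives an exponential saving, and creates no false solution of the multiplier rule. The construction, in Section 5, applies to every family of rational polytopes for which linear optimization, and the construction of a linear formulation of the cone at a given vertex, take polynomial time. The system has an optimization algorithm built into it. It is large, and we claim neither a faster algorithm for matching nor a rate of convergence for local methods.

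We also find what limits such savings. Let $\operatorname{xc}(K)$ be the least number of inequalities in a system of linear equations and inequalities whose solution set has $K$ as an affine image. The *radial cone* at a vertex $v$ is $K_v=v+\operatorname{cone}(P-v)$. It is obtained from a linear description of $P$ by dropping the inequalities which are strict at $v$. Put

$$\rho(P)=\max_v\operatorname{xc}(K_v).$$

Sections 3 and 4 show that, for every polytope, the least $m$ in an exact formulation satisfies

$$\rho(P)\le m\le(d+1)\rho(P)+1 .$$

In particular the cut and traveling salesman polytopes have no exact formulation with polynomially many inequalities, however nonconvex. Section 6 gives corresponding bounds for the rule with second derivatives.

Problems for which the multiplier rule is sufficient were studied by Hanson [10] and Martin [18]. The work closest to ours is that of Levin, Kileel and Boumal [16], who compare stationary points under parametrizations by smooth manifolds. Theorem 3:1 is an analogue, for inequalities, of their tangent cone criterion. Ventura and Eisenbrand [21] found small linear formulations for the individual radial cones of $\mathrm{PM}_n$; our task is to join exponentially many of them into one small system. Walter and Weltge [22] showed that polynomial-time optimization does not by itself make radial cones small.

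Three devices in the construction are borrowed: the simulation of circuits by linear inequalities [5, 1], the reading of digits from several shifted copies of a point [3], and the collection of all nonconvexity in one inequality [20]. Circuits have also been embedded in the multiplier rule in order to prove hardness [7].

The following known results will be used.

THEOREM 1:1 (Farkas, Gordan, Karush; see [13]). *The multiplier rule holds at $y$ if and only if $\nabla(f\circ\varphi)\cdot\eta\ge0$ whenever $\nabla g_\alpha\cdot\eta\ge0$ for all active $\alpha$. A point is regular if and only if no multipliers $\lambda\ne0$ have $\sum\lambda_\alpha\nabla g_\alpha=0$. The rule holds at every regular minimizing point.*

THEOREM 1:2 (Edmonds [6], Rothvoss [19]). *Let $x(\partial U)$ be the sum of the $x_e$ over the edges leaving the node set $U$. Then $\mathrm{PM}_n$ is defined by $x\ge0$, by $x(\partial U)=1$ for $|U|=1$, and by $x(\partial U)\ge1$ for $|U|$ odd. Moreover $\operatorname{xc}(\mathrm{PM}_n)\ge2^{\Omega(n)}$.*

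Let $\operatorname{xc}_+(K)$ be the least $r$ such that $K$ is an affine image of a set defined by linear equations and one linear matrix inequality of order $r$. Let $\mathrm{COR}_n$ be the convex hull of the matrices $bb^T$ with $b\in\{0,1\}^n$. It is affinely equivalent to the cut polytope on $n+1$ nodes.

THEOREM 1:3 ([8, 12, 15]). *We have $\operatorname{xc}(\mathrm{COR}_n)\ge(3/2)^n$ and $\operatorname{xc}_+(\mathrm{COR}_n)\ge2^{\Omega(n^{2/13})}$. The traveling salesman polytope on $n$ nodes has a face with $\mathrm{COR}_k$ as an affine image, where $k=\Omega(\sqrt n)$.*

Call a family of rational polytopes, indexed by strings, *solvable* if the encoding length of the vertices is polynomially bounded and rational linear functions can be minimized in polynomial time.

THEOREM 1:4 ([9, Chapter 6]). *In a solvable family the facet inequalities have polynomial encoding length. In polynomial time one can find $d+1$ affinely independent vertices, test membership, intersect $P$ with a rational line, and express a rational point of $P$ as a convex combination of at most $d+1$ vertices.*

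**2. Some lemmas on polytopes and linear inequalities.** In this section, and whenever we construct a formulation, we use affine coordinates in the affine hull of $P$ for which

$$0\in\operatorname{int}P,\qquad P\subset(-\tfrac14,\tfrac14)^d .$$

For a solvable family Theorem 1:4 supplies such coordinates.

LEMMA 2:1. *Let $r\ge\rho(P)$. There are a number $R$ and affine maps $L^v(x,w)$ with $r$ components such that $L^v(0,0)>0$ and*

$$K_v=\{x: L^v(x,w)\ge0\text{ for some }w\}.$$

*For $x\in P$ one can take $|w|_\infty<R$. In a solvable family, a rational linear formulation of $K_v$ of polynomial length can be put in this form in polynomial time, with integer coefficients and with $\log R$ polynomially bounded.*

Let $K_v$ be the image of a polyhedron $Q$. Complete $x$ to affine coordinates $(x,w)$ on the affine hull of $Q$, and discard the inequalities which vanish there identically. The relative interior of $Q$ maps onto the interior of $K_v$, so some point with $x=0$ satisfies the remaining inequalities strictly. Translate it to $w=0$. Add inequalities $1\ge0$ and unused variables so that all the $L^v$ have the same shape.

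By convexity, $R$ need only be large enough for the vertices $x$ of $P$. In the rational case these steps are linear programming and linear algebra, and a solvable rational system has a solution of polynomial length.

The next lemma says that near each point $P$ coincides with one of its radial cones.

LEMMA 2:2. *There are $\varepsilon>0$ and an assignment of a vertex $v(p)$ to each $p\in\mathbb R^d$ such that, when $|x-p|_\infty\le\varepsilon$, we have $x\in P$ if and only if $x\in K_{v(p)}$. In a solvable family $\log(1/\varepsilon)$ is polynomially bounded, and $v(p)$ is computable in polynomial time for rational $p$.*

Write the facet inequalities as $c_i\cdot x\le1$. Choose $C\ge\max|c_i|_1$, and choose $\gamma\in(0,1]$ no greater than any positive number $1-c_i\cdot v$ with $v$ a vertex. Put $\varepsilon=\gamma/(8(d+1)C)$.

Let $v(0)$ be any vertex. For $p\ne0$ put $t=\max c_i\cdot p$. Express the boundary point $p/t$ by at most $d+1$ vertices, and let $v=v(p)$ be one with weight at least $1/(d+1)$.

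Suppose $|x-p|_\infty\le\varepsilon$ and $x\notin P$, and let $i$ maximize $c_i\cdot x$. Then $p\neq0$, $t\ge\frac12$, and $c_i\cdot p\ge t-2C\varepsilon$. Hence

$$c_i\cdot p/t\ge1-4C\varepsilon>1-\gamma/(d+1).$$

This forces $c_i\cdot v=1$, so that $x\notin K_v$. The other implication holds because $P\subset K_v$.

We shall verify exactness by the following criterion.

LEMMA 2:3. *Let $y=(x,y')$, $\varphi(y)=x$, and $\varphi(Y)=P$. Suppose that whenever multipliers $\lambda\ne0$ at a point of $Y$ satisfy $\sum\lambda_\alpha\nabla g_\alpha=(\xi,0)$, we have*

$$\xi\cdot(x'-x)\ge0\quad\text{for all }x'\in P,\qquad\text{strictly for }x'=0.\tag{3}$$

*Then the formulation is regular and exact.*

The strict inequality excludes $\xi=0$. By Theorem 1:1 every point is regular, and the rule is necessary. If (2) holds for a linear $f$, then either $\nabla f=0$ or (3) holds with $\xi=\nabla f$. The rule is therefore sufficient.

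The hypothesis on multipliers in this lemma will be called *property S*.

Our last lemma puts exponentially many linear systems into one. Let $J$ be a finite set, and call the pairs $l=(j,\pm)$ with $j\in J$ *literals*. For $\sigma\in\{+,-\}^J$ the literals $(j,\sigma_j)$ are *true* and the others are *false*.

LEMMA 2:4. *Suppose a Boolean circuit computes from $\sigma$ the integer coefficients of an affine map $L^\sigma(x,w)$. Suppose $L^\sigma(0,0)>0$, and that for each $x\in P$ the system $L^\sigma(x,w)\ge0$ has a solution with $|w|_\infty<R$. Then one can write down in polynomial time a linear system*

$$\Sigma(x,e):\qquad h_i(x,W)\ge0,\qquad \delta_l\le e_l\quad(l\text{ a literal}),$$

*in unknowns $W$ which include the $\delta_l$, with the following properties for every $\sigma$.*

*(a) If $\Sigma(x,e)$ is solvable and $e_l\le0$ for all true $l$, then $L^\sigma(x,w)\ge0$ for some $w$.*

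*(b) If $x\in P$, $e\ge0$, and $e_l\ge1$ for all false $l$, then $\Sigma(x,e)$ is solvable. If in addition $x=0$, or $e_l>0$ for some true $l$, it is solvable with all inequalities strict.*

*(c) The solutions remain bounded when $(x,e)$ does.*

Expand the coefficients in binary, and write the $i$th component of $L^\sigma$ as $\sum_{t\in T_i}b_t(\sigma)f_t(x,w)$. Here the sets $T_i$ are disjoint, $b_t\in\{0,1\}$, and each $f_t$ is a fixed signed power of two times a coordinate or times $1$. Choose an integer $H\geq1$ bounding all $|f_t|$ for $x\in P$ and $|w|_\infty\le R$.

By De Morgan's laws there is a circuit of polynomial size, with the literals as inputs and with binary gates $\wedge$ and $\vee$, which computes every $b_t$ and every $\neg b_t$. Let it also compute the tautology

$$\Theta=\bigwedge_{j\in J}\big((j,+)\vee(j,-)\big).$$

The unknowns are $w$, a number $\delta_A$ for each node $A$ of the circuit, and a number $s_t$ for each $t$. The inequalities $h_i\ge0$ are

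$$\delta_{A\wedge B}\le\delta_A+\delta_B,\qquad \delta_{A\vee B}\le\delta_A,\qquad\delta_{A\vee B}\le\delta_B,\tag{4}$$

$$s_t\le f_t(x,w)+H\delta_{b_t},\qquad s_t\le H\delta_{\neg b_t},\tag{5}$$

$$\sum_{t\in T_i}s_t+\delta_\Theta\ge0,\tag{6}$$

together with the bounds $\delta_A\ge-1$, $s_t\ge-H-1$, and $|w|_\infty\le R$. Statement (c) is immediate.

Under the hypothesis of (a), induction with (4) gives $\delta_A\le0$ at every true node. Then (5) gives $s_t\le b_tf_t$, and (6) gives $L^\sigma(x,w)\ge0$.

For (b), choose $w$ as in the hypothesis, with $w=0$ if $x=0$. Put

$$\delta_l=e_l,\qquad \delta_{A\wedge B}=\delta_A+\delta_B,\qquad \delta_{A\vee B}=\min(\delta_A,\delta_B),\qquad s_t=b_tf_t .$$

Every $\delta_A$ is non-negative, and $\delta_A\ge1$ at every false node. Hence all the inequalities hold, and the bounds hold strictly.

Since $\delta_\Theta=\sum_j\min(e_{j,+},e_{j,-})$, either additional hypothesis makes (6) strict. Let the depth of a node be the length of the longest path to it from an input, and let $D$ be the greatest depth. Decrease $\delta_A$ by $3^k\vartheta$ at depth $k$, and decrease each $s_t$ by $2H3^D\vartheta$. For small $\vartheta>0$ every inequality is now strict.

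**3. Lower bounds involving only first derivatives.** We write $T_v=K_v-v$, and use a star for the dual cone. Thus $T_v^*$ is the set of vectors $c$ for which $c\cdot x$ is minimized on $P$ at $v$.

THEOREM 3:1. *Every exact formulation of $P$ has $m\ge\rho(P)$. If a normal point is mapped to the vertex $v$, then $m$ is at least the number of edges of $P$ at $v$.*

Choose $y\in Y$ with $\varphi(y)=v$. Let $D$ be the cone of directions $\eta$ with $\nabla g_\alpha(y)\cdot\eta\ge0$ for all active $\alpha$. By Theorem 1:1, exactness says that $(\varphi'(y)D)^*=T_v^*$. Both cones are polyhedral, so

$$\varphi'(y)D=T_v .$$

This is a linear formulation of $T_v$ with at most $m$ inequalities.

If $y$ is normal, $D$ is the sum of a subspace and at most $m$ rays. The subspace is mapped to zero because $T_v$ is pointed. Hence $T_v$ has at most $m$ extreme rays.

COROLLARY. *An exact formulation of $\mathrm{COR}_{n+1}$ has $m\ge(3/2)^n$. An exact formulation of the traveling salesman polytope on $n$ nodes has $m\ge2^{\Omega(\sqrt n)}$. An exact formulation of $\mathrm{PM}_n$, $n\ge4$, all of whose points are normal has $m\ge(n/2-1)!$.*

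Index the rows and columns of $\mathrm{COR}_{n+1}$ by $0,\dots,n$. Its radial cone at the origin is generated by the matrices $bb^T$. The equations $X_{0i}=X_{ii}$ define the face generated by those with $b_0=1$. The section $X_{00}=1$ of this face is a copy of $\mathrm{COR}_n$, so Theorem 1:3 gives the first assertion.

The number $\rho$ cannot increase on passing to a face or an affine image, since radial cones pass to faces or images. This gives the second assertion.

For the third, two perfect matchings whose union is a Hamiltonian cycle are the only perfect matchings in that cycle, and so span an edge of $\mathrm{PM}_n$. Each perfect matching has $2^{n/2-1}(n/2-1)!$ such partners.

Thus a small formulation of matching must have abnormal points. We show next that it cannot be a convex program with concave side conditions.

THEOREM 3:2. *If an exact formulation of $\mathrm{PM}_n$ has $\varphi$ affine and all $g_\alpha$ concave, then*

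$$m\ge\operatorname{xc}(\mathrm{PM}_n)-\tbinom n2\ge2^{\Omega(n)}.$$

For odd $U$ put $f_U(x)=x(\partial U)-1$, and let $Y_U$ be the set of points of $Y$ where $f_U\circ\varphi$ vanishes.

Any two sets $Y_U$ and $Y_{U'}$ meet. Indeed, $U$ and $U'$ divide the nodes into four classes, of which exactly two are odd. These are either $U\cap U'$ and the complement of $U\cup U'$, or else $U\setminus U'$ and $U'\setminus U$. Join the two odd classes by one edge, and match all other nodes within their classes. This matching has $f_U=f_{U'}=0$.

Take a point $y_U\in Y_U$ and multipliers $\lambda^U$ satisfying (2) there for $f_U$. When $\lambda^U_\alpha>0$, let $t^U_\alpha$ be the affine function tangent to $g_\alpha$ at $y_U$. Then $t_\alpha^U\ge g_\alpha$ by concavity, and

$$f_U\circ\varphi=\sum_\alpha\lambda^U_\alpha t^U_\alpha\tag{7}$$

identically. At any $y\in Y_U$ the terms of this sum are non-negative and must vanish. Thus $t^U_\alpha(y)=g_\alpha(y)=0$, and $t^U_\alpha$ is tangent to $g_\alpha$ at $y$ as well (compare [17]).

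Since the sets $Y_U$ meet in pairs, $t^U_\alpha=t_\alpha$ is independent of $U$. Consider the polyhedron defined by the inequalities $t_\alpha\ge0$, by $\varphi(y)\ge0$, and by the equations of Theorem 1:2 for $\varphi(y)$. It contains $Y$, and by (7) it is mapped into $\mathrm{PM}_n$. It is therefore a linear formulation with at most $m+\binom n2$ inequalities.

**4. An exact formulation of an arbitrary polytope.** If the form of the functions is unrestricted, Theorem 3:1 has a simple converse. Its proof gives the plan for the next section.

THEOREM 4:1. *Every polytope $P$ of dimension $d\geq1$ has an exact and regular formulation of class $C^\infty$, with $Y$ compact, $\varphi$ affine, and $m\le(d+1)\rho(P)+1$.*

Use Lemmas 2:1 and 2:2 with $r=\rho(P)$. For $k=0,\dots,d$, take the cubical grid of mesh $\varepsilon$ translated by $k\varepsilon/(d+1)$ in every coordinate. Choose a $C^\infty$ function $\chi_k$ with values in $[0,1]$ which vanishes near the walls of this grid and equals $1$ at distance greater than $\varepsilon/(3d+3)$ from them.

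A given coordinate of $x$ is at distance less than $\varepsilon/(2d+2)$ from the walls of at most one grid. There are $d+1$ grids and only $d$ coordinates. Hence every $x$ has a neighborhood on which some $\chi_k$ equals $1$.

For $x$ in the cube of the $k$th grid with center $p$, put

$$G_k(x,w_k)=\chi_k(x)L^{v(p)}(x,w_k)+(1-\chi_k(x))\mathbf 1,\tag{8}$$

where $\mathbf 1=(1,\dots,1)$. The side conditions are

$$G_k(x,w_k)\ge0\quad(k=0,\dots,d),\qquad R_1-\sum_k|w_k|^2\ge0.\tag{9}$$

For $x\in P$, Lemma 2:1 gives vectors $\bar w_k$ with $L^{v(p)}(x,\bar w_k)\ge0$. They satisfy (9), the last inequality strictly if $R_1$ is large. Conversely, a solution of (9) has $x\in P$, by Lemma 2:2 applied to a $k$ with $\chi_k(x)=1$. So $Y$ is compact and projects onto $P$.

To verify property S, let vectors $\lambda_k$ and a number $\mu$ be multipliers for (9). The corresponding combination of the left sides is concave in $w$. If its derivatives with respect to $w$ vanish, its maximum over $w$ is zero. Its value at $\bar w$ is at least

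$$\sum_k(1-\chi_k(x))\,\lambda_k\cdot\mathbf 1+\mu\Big(R_1-\sum_k|\bar w_k|^2\Big).$$

Hence $\mu=0$, and $\chi_k(x)=1$ whenever $\lambda_k\ne0$. For these $k$ we have $\nabla\chi_k(x)=0$.

The affine function $\lambda_k\cdot L^{v(p)}(x',w')$ is then independent of $w'$, and equals $\xi_k\cdot(x'-x)$ for some $\xi_k$. It is non-negative for $x'\in P$ and positive for $x'=0$. Since $\xi=\sum\xi_k$, we obtain (3).

**5. Exact formulations by quadratic inequalities.** The functions (8) are assembled from exponentially many pieces. We now obtain the same effect with polynomials of degree two. Call a solvable family *locally small* if, given a vertex $v$, a rational linear formulation of $K_v$ can be computed in polynomial time.

THEOREM 5:1. *For a solvable and locally small family one can compute, in polynomial time, an exact and regular formulation of $P$ in which $Y$ is compact, $\varphi$ is affine, and the $g_\alpha$ are rational polynomials of degree at most two. One of the $g_\alpha$ is convex and all the others are concave.*

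We first need inequalities which read off the position of $x$. Take $\varepsilon$ from Lemma 2:2 and a polynomially bounded integer $q\ge1$ with $2^{2-q}\le\varepsilon$. Put

$$\omega=2^{-q}/(4d),\qquad\tau=\omega/8,\qquad\kappa=5^{-q}\tau .$$

For $0\le k\le d$, $1\le i\le d$, and $0\le j<q$, introduce variables $z_{kij}$ subject to

$$|x_i|\le\tfrac14,\qquad|z_{ki0}-x_i-k\omega|\le\kappa,\qquad|z_{kij}-2z_{ki,j-1}^2+1|\le\kappa\quad(j\ge1).\tag{10}$$

Each of these conditions stands for two inequalities.

LEMMA 5:1. *There are rational points $p_k(\sigma)$, computable in polynomial time from $k$ and $\sigma\in\{+,-\}^{dq}$, with the following property. For each solution of (10) there is a $k$ such that $|z_{kij}|\ge\tau$ for all $i,j$, and such that $|x-p_k(\sigma)|_\infty\le\varepsilon$ when $\sigma$ is the set of signs of these $z_{kij}$.*

The number $x_i+k\omega$ lies in $[-\frac12,\frac12]$. Write it as $\cos\theta_{ki}$ with $0<\theta_{ki}<\pi$. The errors $\Delta_j=|z_{kij}-\cos2^j\theta_{ki}|$ satisfy $\Delta_0\le\kappa$, and $\Delta_j\le5\Delta_{j-1}+\kappa$ as long as $\Delta_{j-1}\le\frac12$. By induction they are all less than $\tau$.

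If $|z_{kij}|<\tau$, then $|\cos2^j\theta_{ki}|<2\tau$, so $\theta_{ki}$ is within $\pi\tau$ of a multiple of $2^{-q}\pi$. For fixed $i$, the angles belonging to two different $k$ differ by at least $\omega$ and at most $2d\omega$. But

$$2\pi\tau<\omega,\qquad 2d\omega+2\pi\tau<2^{-q}\pi .$$

Hence each $i$ excludes at most one $k$, and some $k$ is not excluded.

For that $k$, the numbers $z_{kij}$ and $\cos2^j\theta_{ki}$ have the same sign. The sign for $j=0$ selects a half of $[0,\pi]$, the sign for $j=1$ selects a half of that half, and so on. Thus any $q$ signs determine an interval of length $2^{-q}\pi$, which in the present case contains $\theta_{ki}$.

Let the $i$th coordinate of $p_k(\sigma)$ be the cosine of the midpoint of this interval, computed to within $2^{-q}$, less $k\omega$. Its distance from $x_i$ is less than $2^{2-q}$, and the lemma is proved.

We turn to the proof of the theorem.

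*The system.* For each $k$, the map $L^{v(p_k(\sigma))}$ of Lemma 2:1 is computable from $\sigma$ in polynomial time. We can therefore construct a Boolean circuit of polynomial size which computes it. Let $\Sigma_k(x,e)$ be the system given by Lemma 2:4 for this circuit. To its literals we attach the affine functions

$$a_{(ij,+)}=2-2z_{kij}/\tau,\qquad a_{(ij,-)}=2+2z_{kij}/\tau .$$

The side conditions consist of (10) and, for each $k$, of a *block*

$$h_i(x,W)\ge0,\qquad 2a_lu_l-u_l^2-\delta_l\ge0,\qquad u_l\ge0,\tag{11}$$

with its own variables $W$ and $u_l$. We omit the index $k$ within a block. All these inequalities have degree at most two, and we take $\varphi(y)=x$.

Put $a_l^+=\max(a_l,0)$ and

$$e_l^*=\max_{u\ge0}\,(2a_lu-u^2)=(a_l^+)^2 .$$

Then (11) can be satisfied by some $u$ if and only if $W$ solves $\Sigma_k(x,e^*)$.

Given $z$, let $\sigma$ be the set of signs of the $z_{kij}$, with zero counted as positive. We refer truth and falsity in the block to this $\sigma$. Then

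$$e_l^*\ge4\quad\text{for every false }l.\tag{12}$$

If $x\in P$, choose any $z$ satisfying (10). By (12) and Lemma 2:4(b), every block can be satisfied. Conversely, at a point of $Y$ take the $k$ of Lemma 5:1. In that block all true literals have $a_l\le0$, and so $e_l^*=0$. Lemma 2:4(a) gives $x\in K_{v(p_k(\sigma))}$, and Lemma 2:2 gives $x\in P$. Hence $\varphi(Y)=P$.

The variables $x$ and $z$ are bounded by (10), the variables $W$ by Lemma 2:4(c), and then the $u_l$ by (11). Thus $Y$ is compact.

*The multipliers of one block.* Take multipliers at a point of $Y$ such that the derivatives of $\sum\lambda_\alpha g_\alpha$ vanish with respect to all variables other than $x$. Denote the multipliers of the three groups in (11) by $\mu_i$, $\nu_l$, and $\nu'_l$. For the variable $u_l$ we have

$$2\nu_l(a_l-u_l)+\nu_l'=0,\qquad\nu'_lu_l=0 .$$

If $\nu_l=0$, then $\nu'_l=0$. If $\nu_l>0$, then $u_l=a_l^+$ and $\delta_l=e^*_l$.

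Because the derivatives with respect to $W$ vanish, the affine function

$$E(x',e)=\sum_i\mu_ih_i(x',W')+\sum_l\nu_l(e_l-\delta_l')$$

does not depend on $W'$. Evaluation at $W'=W$ gives $E(x,e^*)=0$. Hence

$$E(x',e)=\xi_k\cdot(x'-x)+\sum_l\nu_l(e_l-e_l^*),\qquad \xi_k=\sum_i\mu_i\nabla_xh_i .$$

Suppose $(\mu,\nu)\ne0$. Then $E(x',e)\ge0$ whenever $\Sigma_k(x',e)$ is solvable, and $E(x',e)>0$ whenever it is strictly solvable. We combine this with Lemma 2:4(b) three times.

First, $\Sigma_k(x,e^*)$ is not strictly solvable. In view of (12), this means that $e_l^*=0$ for every true $l$.

Second, let $e^0_l$ be $0$ for true $l$ and $1$ for false $l$. Then

$$0\le E(x,e^0)=\sum_{l\text{ false}}\nu_l(1-e_l^*),$$

and (12) gives $\nu_l=0$ for every false $l$.

Third, we now have $E(x',e^0)=\xi_k\cdot(x'-x)$. This is non-negative for all $x'\in P$ and positive for $x'=0$. So $\xi_k$ satisfies (3).

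The first two conclusions also show that

$$\nu_lu_l=0\quad\text{for every }l.\tag{13}$$

If $(\mu,\nu)=0$, then all multipliers of the block vanish, $\xi_k=0$, and (13) again holds.

*The remaining multipliers.* The variables $z$ enter the combination of a block only through the terms $2\nu_lu_la_l$. By (13), the blocks contribute nothing to the derivatives with respect to $z$.

At most one inequality in each pair of (10) is active. The variable $z_{ki,q-1}$ occurs in only one pair, with coefficient $\pm1$, so the multipliers of that pair vanish. Descending in $j$, we find that the multipliers of all pairs involving $z$ vanish. The inequalities $|x_i|\le\frac14$ are not active on $P$.

It follows that $\xi=\sum\xi_k$, and that if $\lambda\ne0$ then $(\mu,\nu)\ne0$ in some block. This proves property S.

*Reduction to one nonconvex inequality.* Choose a rational $C>0$ of polynomial length for which all the functions $g_\alpha(y)-C|y|^2$ are concave. With one more variable $t$, put

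$$\tilde g_0=|y|^2-t,\qquad\tilde g_\alpha=g_\alpha(y)-C(|y|^2-t).\tag{14}$$

The function $\tilde g_0$ is convex and the others are concave. The set where they are all non-negative is compact and projects onto $Y$.

Let $(\lambda_0,\lambda)\ne0$ be multipliers for (14) whose combination has derivative zero with respect to $t$. Then $\lambda_0=C\sum\lambda_\alpha>0$, so that $\lambda\ne0$ and $t=|y|^2$. Thus the $\lambda_\alpha$ are multipliers for the $g_\alpha$ at $y$, and the gradient of the combination is $(\sum\lambda_\alpha\nabla g_\alpha(y),0)$. Property S therefore passes to (14), and Lemma 2:3 completes the proof of Theorem 5:1.

COROLLARY. *The conclusion of Theorem 5:1 holds for the polytopes $\mathrm{PM}_n$. It also holds for the base polytopes of any family of integer-valued submodular functions computable in polynomial time.*

The matching polytopes are solvable by Edmonds's algorithm [6]. That they are locally small is the result of [21], whose argument we recall. The radial cone at a perfect matching $M$ is defined by the equations of Theorem 1:2, by $x_e\ge0$ for $e\notin M$, and by $x(\partial U)\ge1$ for the sets $U$ left by exactly one edge of $M$.

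Fix $ab\in M$, delete it, and contract the other edges of $M$. The sets $U$ belonging to $ab$ become the cuts separating $a$ from $b$. Their inequalities hold if and only if the capacities $x_e$ admit a flow from $a$ to $b$ of value at least $1-x_{ab}$. One flow for each edge of $M$ gives an explicit linear formulation with $O(n^3)$ inequalities.

Base polytopes are solvable by the greedy algorithm. Their vertices are integral, and their edges are parallel to differences $\mathbf e_i-\mathbf e_j$ of unit vectors. Hence $T_v$ is generated by those differences for which $v+\mathbf e_i-\mathbf e_j\in P$, and these can be listed by Theorem 1:4.

This corollary and Theorem 3:2 establish the principal result stated in the introduction. The formulation also creates no new relative minima, even when $f$ is not convex.

THEOREM 5:2. *In the formulation constructed for Theorem 5:1, let $f$ be any real function on $P$. A point of the solution set gives a relative minimum of $f\circ\varphi$ if and only if its image gives a relative minimum of $f$ on $P$.*

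One implication follows from the continuity of $\varphi$. For the other it suffices to lift any sequence $x^s\to x$ in $P$ to a sequence of solutions converging to a given solution over $x$.

Define $z^s\to z$ by keeping fixed the expressions bounded by $\kappa$ in (10). In each block the corresponding $e^{*s}$ converge to $e^*$, and $\Sigma_k(x^s,e^{*s})$ is solvable. Only the constant terms of this linear system vary with $s$. By Hoffman's theorem [11], the distance of a point from its solution set is at most a fixed multiple of the violation at that point. Hence there are solutions $W^s\to W$.

When $\delta\le(a^+)^2$, the numbers $u\ge0$ with $2au-u^2\ge\delta$ form the nonempty interval

$$\big[\max(0,\,a-\sqrt{a^2-\delta}),\ a+\sqrt{a^2-\delta}\,\big].$$

Its endpoints are continuous, so we can choose $u^s\to u$. Finally, define $t^s$ by taking $|y^s|^2-t^s$ to be the least of $|y|^2-t$ and the numbers $g_\alpha(y^s)/C$.

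**6. Formulations involving second derivatives.** One might hope to escape Theorem 3:1 by using a stronger necessary condition. Suppose the formulation is of class $C''$. We say that the *second-order rule* holds at $y$ if some multipliers satisfy (2) and make the Hessian of

$$F=f\circ\varphi-\sum\lambda_\alpha g_\alpha$$

non-negative on the subspace orthogonal to all active gradients. This is the condition in the corollary to Theorem 5:1 of [13]. The formulation is *exact to the second order* if, for linear $f$, this rule holds precisely at the minimizing points. Put $\rho_+(P)=\max_v\operatorname{xc}_+(K_v)$.

THEOREM 6:1. *A formulation which is exact to the second order has $N+m\ge\rho_+(P)$. In particular $N+m\ge2^{n^{\Omega(1)}}$ for the cut and traveling salesman polytopes on $n$ nodes.*

Fix $y$ with $\varphi(y)=v$, and let $f(x)=c\cdot x$. The rule at $y$ consists of linear equations in $(c,\lambda)$ and a condition $A(c,\lambda)\succeq0$. Here $A$ is linear and of order at most $N+m$, its diagonal blocks being the $\lambda_\alpha$ and the restricted Hessian. Let $\Gamma$ be the cone so defined, and let $V$ be its linear span. By exactness, $\Gamma$ projects onto $T_v^*$.

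Remove the common kernel of the matrices $A(c,\lambda)$ for $(c,\lambda)\in V$. They are then positive definite in the relative interior of $\Gamma$. By semidefinite duality, a vector $\eta$ has $c\cdot\eta\ge0$ on $\Gamma$ if and only if there is a $Z\succeq0$ with

$$c\cdot\eta=\langle Z,A(c,\lambda)\rangle\quad\text{for all }(c,\lambda)\in V.$$

These are linear equations in $(\eta,Z)$, and the vectors $\eta$ in question form $T_v$. This proves the inequality. The last assertion follows from Theorem 1:3, as in the corollary to Theorem 3:1.

The converse uses the squared slack variables of [13], in the matrix form studied in [2, 4].

THEOREM 6:2. *Every polytope $P$ of dimension $d\geq1$ has a formulation of class $C^\infty$ which is exact to the second order, with $Y$ compact and $N+m\le5(d+1)\rho_+(P)^2$.*

Let $r=\rho_+(P)$. Argue as in Lemma 2:1, removing the common kernel of the feasible matrices and adding an identity block if necessary. We obtain symmetric affine matrices $L^v(x,w)$ of order $r$, with $L^v(0,0)\succ0$, such that $K_v$ is the projection of the set $L^v\succeq0$. After directions on which $L^v$ does not depend are discarded, $w$ has at most $r^2$ coordinates.

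Define $G_k$ by (8), with the identity matrix in place of $\mathbf 1$. In (9) replace $G_k\ge0$ by

$$G_k(x,w_k)=Z_kZ_k^T,$$

where $Z_k$ is an $r\times r$ matrix of new variables and each scalar equation is written as two inequalities. The solution set is compact and projects onto $P$, and $N+m$ satisfies the stated bound. The multipliers of the equations combine into symmetric matrices $\Lambda_k$.

Suppose the second-order rule holds. The derivatives with respect to $Z_k$ give $\Lambda_kZ_k=0$. If $Z_k$ is invertible, then $\Lambda_k=0$. Otherwise choose $b\ne0$ with $Z_kb=0$. For every $a$, the variation $ab^T$ of $Z_k$ is orthogonal to all active gradients, and the Hessian in this direction is $2|b|^2a^T\Lambda_ka$. In either case

$$\Lambda_k\succeq0,\qquad\langle\Lambda_k,G_k\rangle=0 .$$

The argument of Theorem 4:1, with $\operatorname{tr}\Lambda_k$ in place of $\lambda_k\cdot\mathbf 1$, now shows that $x$ minimizes $f$ on $P$.

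Conversely, suppose $x$ minimizes $f$ on $P$. Choose $k$ with $\chi_k=1$ near $x$, and let $v$ be the vertex belonging to the cube which contains $x$. Since $P$ and $K_v$ coincide near $x$, the point $x$ minimizes $f$ on $K_v$. Since $L^v(0,0)\succ0$, duality gives a $\Lambda_k\succeq0$ with

$$f(x')-f(x)=\langle\Lambda_k,L^v(x',w')\rangle$$

identically. Take all other multipliers to be zero. Near any point of $Y$ over $x$ we then have $F=f(x)+\langle\Lambda_k,Z_kZ_k^T\rangle$. The last term is non-negative and vanishes at that point. Hence $F$ has an unconstrained relative minimum there, and the second-order rule holds.

LIST OF REFERENCES

1. Avis, D., Bremner, D., Tiwary, H. R., and Watanabe, O., Polynomial Size Linear Programs for Problems in P, Discrete Applied Mathematics, vol. 265 (2019), pp. 22–39.
2. Burer, S., and Monteiro, R. D. C., A Nonlinear Programming Algorithm for Solving Semidefinite Programs via Low-Rank Factorization, Mathematical Programming, vol. 95 (2003), pp. 329–357.
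3. Chen, X., Deng, X., and Teng, S.-H., Settling the Complexity of Computing Two-Player Nash Equilibria, Journal of the ACM, vol. 56 (2009), article 14.
4. Ding, L., and Wright, S. J., On Squared-Variable Formulations for Nonlinear Semidefinite Programming, preprint (2025).
5. Dobkin, D., Lipton, R. J., and Reiss, S., Linear Programming Is Log-Space Hard for P, Information Processing Letters, vol. 8 (1979), pp. 96–97.
6. Edmonds, J., Maximum Matching and a Polyhedron with 0,1-Vertices, Journal of Research of the National Bureau of Standards, vol. 69B (1965), pp. 125–130.
7. Fearnley, J., Goldberg, P. W., Hollender, A., and Savani, R., The Complexity of Computing KKT Solutions of Quadratic Programs, Proceedings of the 56th ACM Symposium on Theory of Computing (2024).
8. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R., Exponential Lower Bounds for Polytopes in Combinatorial Optimization, Journal of the ACM, vol. 62 (2015), article 17.
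9. Grötschel, M., Lovász, L., and Schrijver, A., Geometric Algorithms and Combinatorial Optimization, Springer (1988).
10. Hanson, M. A., On Sufficiency of the Kuhn–Tucker Conditions, Journal of Mathematical Analysis and Applications, vol. 80 (1981), pp. 545–550.
11. Hoffman, A. J., On Approximate Solutions of Systems of Linear Inequalities, Journal of Research of the National Bureau of Standards, vol. 49 (1952), pp. 263–265.
12. Kaibel, V., and Weltge, S., A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially, Discrete and Computational Geometry, vol. 53 (2015), pp. 397–401.
13. Karush, W., Minima of Functions of Several Variables with Inequalities as Side Conditions, Master's dissertation, University of Chicago (1939).
14. Kuhn, H. W., and Tucker, A. W., Nonlinear Programming, Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability (1951), pp. 481–492.
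15. Lee, J. R., Raghavendra, P., and Steurer, D., Lower Bounds on the Size of Semidefinite Programming Relaxations, Proceedings of the 47th ACM Symposium on Theory of Computing (2015), pp. 567–576.
16. Levin, E., Kileel, J., and Boumal, N., The Effect of Smooth Parametrizations on Nonconvex Optimization Landscapes, Mathematical Programming, vol. 209 (2025), pp. 63–111.
17. Mangasarian, O. L., A Simple Characterization of Solution Sets of Convex Programs, Operations Research Letters, vol. 7 (1988), pp. 21–26.
18. Martin, D. H., The Essence of Invexity, Journal of Optimization Theory and Applications, vol. 47 (1985), pp. 65–76.
19. Rothvoss, T., The Matching Polytope Has Exponential Extension Complexity, Journal of the ACM, vol. 64 (2017), article 41.
20. Tuy, H., Convex Programs with an Additional Reverse Convex Constraint, Journal of Optimization Theory and Applications, vol. 52 (1987), pp. 463–486.
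21. Ventura, P., and Eisenbrand, F., A Compact Linear Program for Testing Optimality of Perfect Matchings, Operations Research Letters, vol. 31 (2003), pp. 429–434.
22. Walter, M., and Weltge, S., Extended Formulations for Radial Cones, Operations Research Letters, vol. 47 (2019), pp. 458–463.
23. Yannakakis, M., Expressing Combinatorial Optimization Problems by Linear Programs, Journal of Computer and System Sciences, vol. 43 (1991), pp. 441–466.
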